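# Learning Safe Control from an Inexact Barrier Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety filters for unknown systems usually rest on a control barrier function (CBF) that is assumed valid for the true dynamics. Capone et al. (2025) use such a function, with margin $\epsilon$, in place of a backup controller. However, a function designed without the dynamics may only be close to a valid one. We determine how close it must be, in the uniform norm, as $\epsilon\to0$. We consider control-affine systems with $n$ exactly observed states, dynamics in a Matérn ball of smoothness $\nu>n/2$, a linear CBF decay rate, and sufficiently fast sampling.

For $n\ge3$, the largest tolerable error is $\epsilon^{1+2/(2\nu+1)}$, up to one logarithmic factor. A computationally inefficient algorithm attains this with finitely many noisy samples. Above the threshold, every controller fails on some system, even with noiseless continuous measurements. For $n=2$, the tolerable error is $\Theta(\epsilon)$, as if the dynamics were known. For $n\ge3$ and a list of fixed length $k$ that contains a valid CBF, it is $\Theta(\epsilon/k)$. The algorithm of Capone et al. can already fail at error $O(\epsilon^2)$.

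## 1. Introduction

A controller that learns while it operates needs some prior knowledge to stay safe. Capone et al. (2025) reduce this knowledge to bounds on the regularity of the dynamics and a CBF with positive margin. Their *on-the-fly algorithm* applies a robust safety filter when it can, and otherwise explores with the input that optimistically maximizes the derivative of the CBF.

The remaining assumption is a strong one, because the validity of a CBF is a statement about the unknown dynamics. Capone et al. discuss ways to relax it, including the use of several candidate CBFs, but leave these without analysis.

We ask how far the assumption can be weakened. Suppose the known function $h$ is only within $\eta$ of an unknown CBF with margin $\epsilon$. Uniform error is the natural guarantee for an approximate value function, and it says nothing about gradients. The controller may have to let $h$ decrease for a while, and it cannot always tell a temporary dip from a wrong turn.

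Under the assumptions of Section 2, in particular Matérn smoothness $\nu>n/2$ and small $\epsilon$, our contributions are the following.

1. We give an algorithm that is safe for $\eta\le c\,\epsilon^{1+2/(2\nu+1)}/\log(1/\epsilon)$ and stops collecting data. For $n\ge3$, we prove that no controller tolerates $\eta=C\epsilon^{1+2/(2\nu+1)}$.
2. We show that this obstruction needs three states. In the plane, the tolerable error is of order $\epsilon$, the same as with known dynamics.
3. For $n\ge3$ and a fixed number $k$ of candidate CBFs, one of them valid, we show that the tolerable error is of order $\epsilon/k$.
4. We show that the hypothesis of Capone et al. survives errors up to $c\epsilon^2$, and that their algorithm can fail at $C\epsilon^2$ for all sufficiently high sampling frequencies.

Section 2 fixes the setting and Section 3 states the algorithm and the theorems. Section 4 discusses limitations, Section 5 gives two examples, and Sections 6 and 7 review related work and conclude. The main proofs are in the appendices.

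## 2. Background and Problem Setting

We consider

$$\dot x=f(x)+g(x)u=F(x)\bar u,\qquad F=[f\ \ g],\quad \bar u=(1,u),\tag{1}$$

with $x\in\mathbb R^n$, $n\ge2$, and $u\in\mathcal U$. The set $\mathcal U\subseteq[-1,1]^m$, $m\ge1$, is compact and convex and contains $\pm e_1,\dots,\pm e_m$. A locally Lipschitz nominal controller $\pi_{\rm nom}$ is given.

The safe set is $\mathcal C=\{h\ge0\}\neq\emptyset$. The function $h$ is known and smooth, has compact superlevel sets, and has $0$ as a regular value. The initial state satisfies $h(x(0))\ge\epsilon$. A run is *safe* if it stays in $\mathcal C$ forever.

### 2.1. Inexact Control Barrier Functions

**Assumption 2.1.** There is an unknown $h^*\in C^1(\mathbb R^n)$ such that $|h^*-h|\le\eta$ and

$$\max_{u\in\mathcal U}\nabla h^*(x)\cdot F(x)\bar u\ \ge\ -h^*(x)+\epsilon\qquad\text{on }\mathcal C\cup\{h^*\ge0\}.\tag{2}$$

For $\eta=0$, this is the robust feasibility assumption of Capone et al. on $\mathcal C$, with $\alpha(r)=r$.

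### 2.2. Dynamics, Measurements and Controllers

**Assumption 2.2.** The matrix $F$ lies in the set $\mathcal F$ of matrices whose rows have norm at most $B$ in the reproducing kernel Hilbert space of a Matérn kernel with smoothness $\nu>n/2$. The squared norm of a row is the sum of the squared norms of its entries.

This norm is equivalent to that of $H^s(\mathbb R^n)$ with $s=\nu+n/2$ (Kanagawa et al., 2018). The range $\nu>n/2$ is the one in which the known information gain bounds make the sample bound of Capone et al. finite.

Since $\nu>1$, one constant $L\ge1$ bounds the size and the Lipschitz constant of $F$ and $F\bar u$ for all $F\in\mathcal F$. We let $L$ also bound the Lipschitz constant of $h$ near $\mathcal C$.

A controller may be randomized, and it knows everything except $F$ and $h^*$. Our algorithms observe the state exactly. They also take samples $\dot x+\xi$, with i.i.d. centered sub-Gaussian noise $\xi$, at times at least $\Delta t$ apart.

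Our lower bounds use only the following property. It also holds for controllers that observe $F$ and all its derivatives along the trajectory without noise.

**Causality.** Fix the random seed, including the noise. If $F$ and $F'$ agree on a neighborhood of the path traversed under $F$ up to time $t$, then the runs under $F$ and $F'$ agree up to time $t$.

**Definition 2.3 (Tolerance).** The tolerance $\eta^*(\epsilon)$ is the supremum of all $\eta$ for which some controller, with some $\Delta t>0$, is safe with probability at least $1/2$ for every admissible initial state and every $F$ satisfying Assumptions 2.1 and 2.2. The list tolerance $\eta_k^*(\epsilon)$ is defined in the same way, except that the controller also receives an arbitrary list of $k$ functions of class $C^1$. Each is within $\eta$ of $h$, and one of them is $h^*$.

Throughout, $c$ and $C$ are positive constants that depend only on $h$, $\mathcal U$, $B$, the kernel, the dimensions and the noise level. We assume that $\epsilon$ is smaller than such a constant, and we write

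$$\ell=\epsilon^{2/(2\nu+1)},\qquad \Lambda=\log(1/\epsilon).$$

## 3. Safe Control Through Optimistic Planning

Our algorithm is optimistic about short trajectories, where the on-the-fly algorithm is optimistic about single inputs. It abandons a trajectory as soon as the model behind it is refuted, so each mistake costs only $O(\eta)$. It has three ingredients.

**Probes.** A probe at a state $x^\circ$ applies each of $0,e_1,\dots,e_m$ for $M$ sampling periods and averages the samples. Suppose it lasts at most $\kappa/(4L^2)$ and $M\ge C\kappa^{-2}\log(2/\delta')$. By the Lipschitz bound and the sub-Gaussian tail bound, it then estimates every entry of $F(x^\circ)$ within $\kappa$, except with probability $\delta'$. A model $\tilde F\in\mathcal F$ is *consistent* if it matches all previous probe estimates within $\kappa$ in every entry.

**Plans.** Let $\tau=\ell/(2L)$. A *plan* for $\tilde F$ at $x_0$ is a piecewise constant input on $[0,T]$, $T\le\tau$, whose trajectory $\tilde x$ under $\tilde F$ satisfies

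$$h(\tilde x(t))\ge h(x_0)+\tfrac23\epsilon t-2\eta\qquad(0\le t\le T),\tag{3}$$

and for which either $T=\tau$ or $h(\tilde x(T))=\epsilon/4$.

**Levels.** Tile $\mathbb R^n$ by cubes of side $\ell$, called *cells*. For a cell $Q$, let $3Q$ be the concentric cube of side $3\ell$. The *level* of $\tilde F$ on $Q$ is the least $j\ge0$ such that, on each of the $2^{nj}$ dyadic subcubes of $3Q$, every entry of $\tilde F$ is uniformly within $\kappa$ of a polynomial of degree at most $\lceil s\rceil$.

Let $D$ be the dimension of this polynomial space. We set $\mu=\epsilon/(12L)$ and $\kappa=\mu/(2^{D+5}n(m+1))$.

> **Algorithm 1. Optimistic planning with early aborts**
>
> 1. Apply $\pi_{\rm nom}$ until $h(x)=\epsilon/8$.
> 2. *Recovery.* While $h(x)<\epsilon/6$, make an *attempt* from the current state $x_0$, with time measured from its start:
>    - Among the consistent models that have a plan at $x_0$, choose $\tilde F$ of least level on the cell of $x_0$.
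>    - Apply the plan, stopping if $h(x)$ reaches $\epsilon/6$. Monitor $e(t)=x(t)-x_0-\int_0^t\tilde F(x)\bar u\,dt'$.
>    - If $|e(t)|$ reaches $\eta+\mu t$, abort and probe at the current state.
> 3. Return to step 1.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, let $\delta\in(0,1/2]$, and put $\Lambda_\delta=\log(1/(\epsilon\delta))$. Suppose*

$$\eta\le\frac{c\,\epsilon\ell}{\Lambda},\qquad \Delta t\le\frac{c\,\epsilon^3\ell}{\Lambda\Lambda_\delta}.$$

*Run Algorithm 1 with $\eta$ set to its upper bound. With probability at least $1-\delta$, it keeps $h(x(t))\ge\epsilon/10$ for all $t$ and takes at most $C\epsilon^{-2}\ell^{1-n}\Lambda\Lambda_\delta$ samples.*

The next result shows that the bound on $\eta$ is optimal up to the factor $\Lambda$.

**Theorem 3.2.** *Let $n\ge3$. There are an admissible initial state and a finite family of systems satisfying Assumptions 2.1 and 2.2 with $\eta=C\epsilon\ell$, such that the following holds. For every causal controller, a uniformly random member of the family reaches $h=-2\epsilon$ by time $C$ with probability at least $1-e^{-c/\ell}$. Consequently,*

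$$\frac{c\,\epsilon^{1+\frac2{2\nu+1}}}{\log(1/\epsilon)}\ \le\ \eta^*(\epsilon)\ \le\ C\,\epsilon^{1+\frac2{2\nu+1}}.$$

The family exists for every $h$ in our setting and uses one input. The state leaves the safe sets of both $h$ and $h^*$.

Intuitively, the norm bound allows an adversary to place $1/\ell$ features of size $\ell$ and amplitude $\epsilon$ along a path of unit length. Each forces a blind choice between lanes, and a wrong choice costs about $\eta$. The margin is exhausted when $\eta/\ell\approx\epsilon$. The boundary of a planar safe set has no room for lanes, and the answer changes.

**Theorem 3.3.** *Let $n=2$. Then $c\epsilon\le\eta^*(\epsilon)\le C\epsilon$. For $\eta\le c\epsilon$ and any $\delta>0$, safety is achievable with probability $1-\delta$ from finitely many samples if $\Delta t$ is small enough. In place of Assumption 2.2, this needs only that $F$ is bounded and Lipschitz with a known constant.*

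**Theorem 3.4.** *Let $n\ge3$, $k\ge1$ and $\epsilon\le\epsilon_0(k)$. Then $c\epsilon/k\le\eta_k^*(\epsilon)\le C\epsilon/k$, with $c$ and $C$ independent of $k$.*

The lower bound on $\eta_k^*$ is attained by trying the candidates one at a time. No way of combining them improves on this by more than a constant factor.

## 4. Discussion and Limitations

Theorem 3.1 also improves the data requirements of Capone et al., despite its weaker hypothesis. With the information gain bound $\gamma_M=\tilde O(M^{n/(2\nu+n)})$ of Vakili et al. (2021), the guarantees compare as follows, up to logarithms. We read their condition on $\Delta t$ as an upper bound, which is how their proof uses it.

| | Barrier error | Sampling frequency | Samples |
|---|---|---|---|
| On-the-fly algorithm | $\epsilon^2$ (Section 5.2) | $\epsilon^{-3-\frac{4n}{2\nu-n}}$ | $\epsilon^{-2-\frac{4n}{2\nu-n}}$ |
| Algorithm 1 | $\epsilon^{1+\frac2{2\nu+1}}$ | $\epsilon^{-3-\frac2{2\nu+1}}$ | $\epsilon^{-2-\frac{2(n-1)}{2\nu+1}}$ |

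We claim optimality only for the barrier error. The space of a squared-exponential kernel embeds in every $H^s$, so for that kernel Theorem 3.1 gives tolerance at least $\epsilon^{1+a}$ for every fixed $a>0$ and small enough $\epsilon$.

Algorithm 1 solves a nonconvex problem over models and inputs instantaneously. It shows what the available information permits and is not a practical method. It also uses the exact state, as the filter of Capone et al. does. We have not removed the logarithmic gap in Theorem 3.2, and we do not determine the tolerance for $n\ge3$ and $\nu\le n/2$.

## 5. Examples

We first describe how to turn a local example into a global one. Fix a small $z_0>0$ and a smooth compactly supported field $V$ with $0\le\nabla h\cdot V\le1$, and with $\nabla h\cdot V=1$ on $\{|h|\le z_0\}$.

Near a boundary point, fix a chart onto $(-4,4)^{n-1}\times(-z_0,z_0)$ whose last coordinate is $z=h$. Fix smooth cutoffs $\omega,\omega'$ with values in $[0,1]$ and compact support in the chart. Let $\omega=1$ on $[-2,2]^{n-1}\times[-z_0/2,z_0/2]$, and let $\omega'=1$ near the support of $\omega$. Given a system $F_0$ and a function $\varphi$ on the chart, put

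$$F\bar u=\omega F_0\bar u+3\epsilon(1-\omega)V,\qquad h^*=h+\omega'\varphi.\tag{4}$$

Suppose $|\varphi|\le\epsilon$ and $|\nabla\varphi|\le c$. Then the right side of (2) is at most $2\epsilon$ wherever (2) is required, and it is negative where $h>z_0$. The field $3\epsilon V$ therefore satisfies (2). It has no input, so $F$ satisfies (2) as soon as $F_0$ does with the function $z+\varphi$.

### 5.1. Known Dynamics

If $F$ is known and $\eta\le\epsilon/100$, Lemma A.1 provides a safe recovery from $h=\epsilon/8$.

Conversely, take $F\bar u=-v(h+\epsilon)V$, with $v\le1$ a constant so small that $F\in\mathcal F$. The function $h^*=h+(1+1/v)\epsilon$ satisfies (2). Yet the trajectory from $h=\epsilon$ leaves $\mathcal C$ under every input. So the tolerance with known dynamics is of order $\epsilon$, and $\eta^*,\eta_k^*\le C\epsilon$ always.

### 5.2. Failure of Pointwise Exploration

**Proposition 5.1.** *Let $n\ge2$.*

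*(i) If Assumptions 2.1 and 2.2 hold with $\eta\le c\epsilon^2$, then $\max_u\dot h\ge-h+\epsilon/2$ on $\mathcal C$.*

*(ii) For $\eta=C\epsilon^2$, there are a system satisfying both assumptions and an admissible initial state with the following property. Run the on-the-fly algorithm with $h$, any positive margin parameter, confidence parameter $\delta$, and exploratory inputs held constant over each period. For all sufficiently small $\Delta t$, it leaves $\mathcal C$ with probability at least $1-\delta$.*

*Proof.* (i) The function $\max_u\dot h+h$ is Lipschitz. If it is below $\epsilon/2$ at a point of $\mathcal C$, then it is below $2\epsilon/3$ on some ball of radius $c'\epsilon$ contained in $\mathcal C$. Start at the center, and repeatedly hold a maximizer in (2) for a short time. Then $\dot h^*\ge-h^*+0.9\epsilon$, so $h^*-h$ grows at rate at least $\epsilon/5$ for time $c'\epsilon/L$. This forces $2\eta\ge c'\epsilon^2/(5L)$.

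(ii) Let $y$ be the first chart coordinate and let $v$ be a small constant. Use (4) with

$$\dot y=v(\tfrac12-u_1),\qquad \dot z=-2\epsilon+vyu_1,\qquad \varphi(y)=\int_0^y(16\epsilon/v-|t|)_+\,dt,$$

the other coordinates being constant. Then $F\in\mathcal F$ and $|\varphi|\le C\epsilon^2$. Choosing $u_1=1/4$ for $y\ge0$ and $u_1=-1$ for $y<0$ gives $\frac d{dt}(z+\varphi)\ge2\epsilon$, so (2) holds.

Start with $z=\epsilon$ and all other coordinates zero. While $|y|\le\epsilon/v$, every input gives $\dot z\le-\epsilon$.

We use two facts from Appendices B and C of Capone et al. First, with probability $1-\delta$, their confidence intervals always contain $\dot h$. Second, the widths $W_j$ of these intervals at the explored inputs satisfy $\sum_{j\le M}W_j^2=\tilde O(\gamma_M^2)$ for fixed $\delta$. This is $o(M)$ because $\nu>n/2$.

On the first event, the filter is infeasible while $|y|\le\epsilon/v$ and $0\le z\le\epsilon$. The algorithm then explores in every period, with an input that maximizes $\dot z$ up to $W_j$. The periods before time $2$ with $W_j>\epsilon/16$ have total length $o(1)$ as $\Delta t\to0$.

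In any other period that starts with $|y|\ge\epsilon/(4v)$, we have $u_1\operatorname{sign}y\ge3/4$, so $y$ moves toward zero. Hence $|y|\le\epsilon/(4v)+o(1)$, and $z$ crosses zero by time $1$. ∎

## 6. Related Work

### 6.1. Approximate Barrier Functions

The filters considered here go back to Ames et al. (2017). Predictive filters use a model to look ahead (Wabersich & Zeilinger, 2021). Didier & Zeilinger (2024) and Hess et al. (2026) account for errors in approximated barrier functions.

The closest relaxation to ours is that of Liu & Mallada (2025). They show that suitable signed distance functions satisfy a finite-time recurrence version of the CBF condition, which they verify from simulated trajectories. Lemma A.1 is an elementary observation of the same kind. Our question is whether the recurrent trajectories can be found safely in a single run of an unknown system.

### 6.2. Learning and Search

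Castañeda et al. (2022) and Capone et al. (2025) collect data online under a valid CBF. Saligrama (2026) proves regret lower bounds for safe controllers that must commit before they can gather information. We know of no earlier threshold for barrier error under unknown dynamics.

We borrow several tools:

- Controlling with a consistent model and counting mistakes follows Ho et al. (2021), and optimism over trajectories follows work such as Curi et al. (2020).
- The volume argument in Lemma A.3 is a form of the eluder dimension bound for linear classes (Russo & Van Roy, 2013).
- Sample-and-hold descent is standard (Clarke et al., 1997), as is discarding refuted candidates (Safonov & Tsao, 1997).
- Hidden bumps underlie kernel bandit lower bounds (Scarlett et al., 2017). Here they must also be compatible with a $C^1$ function that satisfies (2) at every state, including those reached after a wrong choice.
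- The planar strategy is related to search on a line (Baeza-Yates et al., 1993).

## 7. Conclusion

A barrier function does not have to be valid to replace a backup controller. For Matérn dynamics with $\nu>n/2$, planning raises the tolerable error from order $\epsilon^2$ to order $\epsilon$ in the plane. In higher dimensions it raises it to $\epsilon^{1+2/(2\nu+1)}$, up to a logarithm, and no improvement in sensing along the trajectory can go further.

## Appendix A. Proof of Theorem 3.1

We first show that the true system always has a plan and that each attempt costs $O(\eta)$. We then count the aborts.

### The Cost of One Attempt

**Lemma A.1.** *Let Assumption 2.1 hold with $\eta\le\epsilon/100$, and let $2\eta<h(x_0)<\epsilon/4$. Some piecewise constant input steers $x_0$ to $\{h=\epsilon/4\}$ within $\{0<h\le\epsilon/4\}$, in such a way that*

$$h(x(t))-h(x(t'))\ge\tfrac23\epsilon(t-t')-2\eta\qquad\text{for all }t'\le t.\tag{5}$$

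*Proof.* On the compact set $\{0\le h\le\epsilon/4\}$, the left side of (2) is at least $3\epsilon/4-\eta>2\epsilon/3$. By uniform continuity, holding a maximizer over sufficiently short periods gives $\dot h^*\ge2\epsilon/3$ while the state is in this set. Since $|h-h^*|\le\eta$, this gives (5). In particular, $h$ stays positive and reaches $\epsilon/4$. ∎

Truncating this input at time $\tau$ gives a plan for $F$.

**Lemma A.2.** *During an attempt, before any probe,*

$$h(x(t))\ge h(x_0)+\epsilon t/2-4L\eta.\tag{6}$$

*An attempt that is not aborted either lasts for time $\tau$ or ends the recovery. If an attempt is aborted at $x^\circ$, then some entry of $(F-\tilde F)(x^\circ)$ has absolute value at least $2^{D+5}\kappa$.*

*Proof.* We have $x(t)-\tilde x(t)=e(t)+\int_0^t(\tilde F(x)-\tilde F(\tilde x))\bar u\,dt'$. Since $L\tau\le1/2$, Grönwall's inequality gives $|x(t)-\tilde x(t)|\le2(\eta+\mu t)$. Hence

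$$h(x(t))\ge h(\tilde x(t))-2L\eta-\epsilon t/6.$$

Together with (3), this proves (6). If $h(\tilde x(T))=\epsilon/4$, the right side exceeds $\epsilon/6$ at time $T$, which proves the second claim.

At an abort time $t$, we have $|e(t)|-|e(t')|>\mu(t-t')$ for all $t'<t$. So the left derivative $\dot e(t^-)=(F-\tilde F)(x^\circ)\bar u(t^-)$ has norm at least $\mu$. Some entry is therefore at least $\mu/(n(m+1))$ in absolute value. ∎

### Counting Aborts

Let $b_Q=|F|_{H^s(3Q)}$ be the top-order Sobolev–Slobodeckij seminorm. The cubes $3Q$ have bounded overlap, so $\sum_Qb_Q^2\le C$.

**Lemma A.3.** *As long as all probes are accurate and $h(x)>2\eta$, at most $C\Lambda(1+b_Q^2/\ell)$ attempts that start in the cell $Q$ are aborted.*

*Proof.* We use the Bramble–Hilbert lemma (Dupont & Scott, 1980, including fractional $s$), combined with Sobolev embedding and scaling. It states that on a cube $S$ of side $r$, every $\varphi\in H^s(S)$ is uniformly within $Cr^\nu|\varphi|_{H^s(S)}$ of a polynomial of degree at most $\lceil s\rceil$.

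Let $j$ be the level of $F$ on $Q$. If $j\ge1$, then level $j-1$ fails, so $C(2^{-j}\ell)^\nu b_Q\ge\kappa\ge c\epsilon$. Using $n<2\nu$ and $\epsilon^2=\ell^{2\nu+1}$, we obtain in all cases

$$2^{nj}\le1+Cb_Q^2/\ell.\tag{7}$$

The true system is consistent and has a plan. Hence every model chosen in $Q$ has level at most $j$.

An attempt from $Q$ stays in $3Q$. Assign each abort to an entry given by Lemma A.2 and to a level-$j$ subcube $S$ containing the abort point. By (7), it suffices to show that each such pair receives $O(\Lambda)$ aborts.

Let $x_1,x_2,\dots\in S$ be the abort points of one pair. The chosen entry of the $i$-th model error is within $2\kappa$ of a polynomial $P_i$ on $S$. By consistency, this entry has absolute value at most $2\kappa$ at each earlier point. Thus

$$\|P_i\|_{L^\infty(S)}\le3L,\qquad |P_i(x_l)|\le4\kappa\ \ (l<i),\qquad |P_i(x_i)|\ge(2^{D+5}-2)\kappa.$$

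In the $D$-dimensional polynomial space, define the symmetric convex bodies

$$K_i=\{P:\ \|P\|_{L^\infty(S)}\le3L,\ \ |P(x_l)|\le4\kappa\text{ for }l\le i\}.$$

Since $P_i\in K_{i-1}$, the sets $\frac12K_i+a2^{-D-2}P_i$ for $a=1,\dots,2^{D+1}$ lie in $K_{i-1}$. They are disjoint, because their values at $x_i$ lie in intervals of radius $2\kappa$ whose centers are more than $4\kappa$ apart. Therefore $\operatorname{vol}K_{i-1}\ge2\operatorname{vol}K_i$.

On the other hand, every $K_i$ contains $\frac{4\kappa}{3L}K_0$. So $i\le D\log_2\frac{3L}{4\kappa}\le C\Lambda$. ∎

*Proof of Theorem 3.1.* Choose $M=\lceil C\epsilon^{-2}\Lambda_\delta\rceil$. The bound on $\Delta t$ makes each probe last at most $\eta\le\kappa/(4L^2)$. With probability $1-\delta$, the first $\lceil\epsilon^{-2}\rceil$ probes are accurate. We work on this event, up to the first time that $h=\epsilon/16$.

Only $O(\ell^{1-n})$ cells meet $\{0\le h\le\epsilon/4\}$. Lemma A.3 therefore allows at most $C\Lambda\ell^{1-n}$ aborts while the probes are accurate. This is less than $\epsilon^{-2}$, so an inaccurate probe is never reached. The sample bound follows.

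Now consider the first unit of time of a recovery. The path has length at most $L$ and meets at most $C/\ell$ cells. By Lemma A.3, the number of aborts is at most

$$C\Lambda\sum_{Q\text{ met}}(1+b_Q^2/\ell)\le C\Lambda/\ell.$$

There are at most $1/\tau+1$ other attempts. A probe lowers $h$ by at most $L^2\eta$. Summing (6) over the attempts, with $t\le1$ measured from the start of the recovery, gives

$$h(x(t))\ge\frac\epsilon8+\frac{\epsilon t}2-\frac{C\eta\Lambda}\ell\ge\frac\epsilon{10}+\frac{\epsilon t}2.$$

So each recovery ends before time $1$ and keeps $h\ge\epsilon/10$. In particular, $h$ never reaches $\epsilon/16$. ∎

## Appendix B. Proof of Theorem 3.2

The following lemma gives both of our lower bounds.

**Lemma B.1.** *Let $n\ge3$. There is a constant $J_0$, and for every integer $J\ge J_0$ a number $c_J>0$, with the following property. Let $N\ge1$ be an integer, $\lambda=1/(NJ)$ and $\epsilon\le c_J\lambda^{\nu+1/2}$. Then there are $(10J)^N$ systems that satisfy Assumptions 2.1 and 2.2 with $\eta=C\epsilon\lambda$, where $C$ does not depend on $J$ or $N$.*

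*From a common admissible initial state and under any causal controller, a uniformly random one of these systems reaches $h=-2\epsilon$ by time $C$, except with probability at most $e^{-N/25}$. If $N=1$, the exceptional probability is at most $1/10$.*

*Proof.* Put $k=10J$. Write the chart coordinates of Section 5 as $(p,q,w,z)$ with $w\in\mathbb R^{n-3}$, and set $(P,Y,W)=(p,q,w)/\lambda$. Constants $C_J$ may depend on $J$, but not on $N$ or $\epsilon$. All auxiliary functions below are smooth.

**Lanes and gates.** Let $\theta:\mathbb R\to[0,1]$ be even, nonincreasing on $[0,\infty)$, equal to $1$ near $0$, and supported in $(-1/4,1/4)$. Lane $i\in\{1,\dots,k\}$ is described by $\theta_i(Y)=\theta(kY-i)$.

Let $\psi\ge0$ be $1$-periodic, with integral $1$ over a period and support in $[\frac34,\frac34+\frac1{4k}]+\mathbb Z$. We call these intervals *gates*. The function $S(P)=1+\int_0^P(1-\psi)$ is periodic and takes values in $[0,2]$.

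Choose $\gamma_i(Y)$ with the following properties:

- it has the sign of $Y-i/k$;
- $|\gamma_i|\ge2$ wherever $\theta_i<1$;
- $|\gamma_i|\le3$ on $[-3,3]$, and $\gamma_i(Y)=Y$ outside this interval.

Define

$$\phi_i(P,Y)=\int_0^Y(t-\gamma_i(t))\,dt+2S(P)\theta_i(Y).$$

Then $|\phi_i|\le22$, independently of $k$.

**Blocks.** Block $r$ is the range $(r-1)J\le P<rJ$. It has a hidden lane $i_r$. The indices $i_1,\dots,i_N$ parametrize the family, and $i_r=1$ for all other $r\in\mathbb Z$.

On block $r$, let $\phi=(1-\chi)\phi_{i_{r-1}}+\chi\phi_{i_r}$. Here $\chi(P)$ rises from $0$ to $1$ on the *transition* $(r-1)J+[\frac14,\frac12]$, with $0\le\chi'\le5$. Let $\beta(P)\in[0,222]$ be $J$-periodic, equal to $222$ on the transitions, and supported in the first unit interval of each block.

Let $\rho=2+\sup(|\partial_P\phi|+|\partial_Y\phi|)\le C_J$, with the supremum also taken over all index sequences. Let $\zeta$ be a compactly supported cutoff in $(Y,W,z/\lambda)$ that equals $1$ when $|Y|,|W|\le\rho$ and $|z|\le\lambda$.

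**The systems.** For a small constant $v\le1/8$, define $F_0$ on block $r$ by

$$\dot p=v,\qquad\dot q=vu_1,\qquad\dot w=0,\qquad\dot z=2\epsilon R,$$

$$R=-1-Yu_1+|W|^2+\zeta\,\big(\beta(P)+2\psi(P)\theta_{i_r}(Y)\big).$$

Apply (4) with $\varphi=2\epsilon\lambda\phi/v$. Then $|h^*-h|\le44\epsilon\lambda/v$ and $|\nabla\varphi|\le C_J\epsilon$. We take $J_0\ge\max(1000,44/v)$, so that $|\varphi|\le\epsilon$.

**The norm bound.** The terms $\dot p$ and $\dot q$ contribute at most $Cv$ to the norm of $F$. We fix $v$ so that this is at most $B/2$.

The term containing $V$ and the first three terms of $R$ are fixed smooth fields multiplied by $\epsilon$, $\epsilon/\lambda$ or $\epsilon/\lambda^2$. Since $\nu+1/2>2$, they contribute at most $C\epsilon\lambda^{-\nu-1/2}$.

The remaining term is supported in a tube of volume at most $C_J\lambda^{n-1}$. Its derivatives of order $j\le\lceil s\rceil$ are at most $C_J\epsilon\lambda^{-j}$. By interpolation between integer orders, its $H^s$ norm is at most

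$$C_J\epsilon\lambda^{(n-1)/2-s}=C_J\epsilon\lambda^{-\nu-1/2}.$$

Hence $F\in\mathcal F$ if $c_J$ is small.

**The barrier condition.** Under $F_0$ we have $\frac d{dt}(z+\varphi)=2\epsilon E$, where $E=R+\partial_P\phi+u_1\partial_Y\phi$.

If $z\ge\lambda$, the input $u=0$ gives $E\ge-C_J$. This implies (2) because $\epsilon/\lambda\le c_J$. The other states at which (2) is required have $|z|\le\lambda$, and there it suffices to show $\max_uE\ge1$. There are three cases.

- If $|Y|>\rho$ or $|W|>\rho$, take $u_1=-\operatorname{sign}Y$. Then $E\ge-1+|Y|+|W|^2-(\rho-2)\ge1$.
- Otherwise $\zeta=1$. On a transition, $\psi=0$ and $\partial_P\phi\ge-5\cdot44$. So $u=0$ gives $E\ge-1+222-220=1$.
- Off the transitions, $\phi=\phi_i$ for a single $i$, and $i=i_r$ on every gate of block $r$. Therefore
$$E=-1+|W|^2+\beta+2\theta_i+u_1(-\gamma_i+2S\theta_i').$$
The terms $-\gamma_i$ and $2S\theta_i'$ never have opposite signs. Hence $\max_uE\ge-1+2\theta_i+|\gamma_i|\ge1$.

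**The hidden lanes are rarely found.** Start at $(0,0,0,\epsilon)$, and stop when $p=1$ or $z=-2\epsilon$. Put $Z=vz/(2\epsilon\lambda)+Y^2/2$. Since $W=0$,

$$\frac{dZ}{dP}=R+Yu_1\le-1+\beta(P)+2\psi(P)\theta_{i_r}(Y).\tag{8}$$

In particular $z\le C\epsilon$. Also $|q|\le1$, so the state remains in the region where $\omega=1$.

Call block $r$ a *hit* if $Y$ enters the support of $\theta_{i_r}$ during one of its gates. Fix the seed and the earlier indices. By causality, the later indices do not affect block $r$. Moreover, the runs for all values of $i_r$ that have not yet produced a hit coincide.

At the start of a gate, these runs share a value $Y_0$. During the gate, $Y$ moves by at most $1/(4k)$. A first hit at this gate therefore requires $|Y_0-i_r/k|<1/(2k)$, which holds for at most one value of $i_r$. There are $J$ gates, so a hit has conditional probability at most $J/k=1/10$.

Let $H$ be the number of hit blocks. The Azuma–Hoeffding inequality gives

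$$\Pr(H>N/4)\le e^{-2(0.15)^2N}\le e^{-N/25}.$$

For $N=1$, this probability is at most $1/10$.

Suppose $H\le N/4$ and the state reaches $p=1$. By (8), the total change of $Z$ is at most $-NJ+222N+2JH\le-NJ/4$. Then $z\le\epsilon-\epsilon/(2v)\le-3\epsilon$, which contradicts the stopping rule. So the state reaches $z=-2\epsilon$ before time $1/v$. ∎

*Proof of Theorem 3.2.* Apply Lemma B.1 with $J=J_0$ and $N=\lfloor c/\ell\rfloor$. For small $c$, the condition $\epsilon=\ell^{\nu+1/2}\le c_J\lambda^{\nu+1/2}$ holds, and $\lambda\le C\ell$. The lower bound on $\eta^*$ is Theorem 3.1. ∎

## Appendix C. Proof of Theorem 3.3

The upper bound is in Section 5.1. For the lower bound, we reduce a recovery to a walk on a line and show that two reversals suffice.

### Reduction to a Line

Near each boundary component, use coordinates $(y,z)$ with $z=h$, lifting $y$ from the circle to $\mathbb R$. Choose $\rho=c\epsilon<\epsilon/4$ so small that, for each input, $\dot y$ and $\dot z$ vary by at most $\epsilon/200$ on any rectangle of width $4\rho$ in the layer $0\le z\le\rho$. We may assume $\eta=\rho/200$.

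The nominal controller runs until $z=\rho/8$. A recovery then starts, and it ends at $z=\rho/4$. Place *nodes* at spacing $\rho$ on the $y$-axis, with node $0$ at the starting position.

At each node that it reaches, the controller probes unless an earlier probe lies within $\rho$ in the $y$-direction. There are $O(1/\epsilon)$ probes over all recoveries. For small $\Delta t$, they move each coordinate by at most $\eta$ in total. With probability $1-\delta$, they all estimate $\dot y$ and $\dot z$ within $\epsilon/200$ for every input.

So for each interval $I$ adjacent to a visited node, the controller has affine functions $a_I(u)$ and $b_I(u)$, which it keeps fixed during the recovery. They approximate $\dot y$ and $\dot z$ within $\epsilon/100$ in the layer over the $\rho$-neighborhood of $I$. For the analysis, assign such functions to all other intervals too.

Call $I$ a *ladder* if $b_I(u)-|a_I(u)|\ge\epsilon/8$ for some $u$. That input gives $\dot z\ge|\dot y|+\epsilon/10$. Holding it from an endpoint of $I$ therefore completes the recovery. The controller does so whenever it is next to a ladder.

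If $I$ is not a ladder, let $H_I(p)=\max_u(b_I(u)-p\,a_I(u))$. By the minimax theorem, $H_I(p_0)<\epsilon/8$ for some $p_0\in[-1,1]$. Define

$$[\underline p_I,\overline p_I]=\{p\in[-1,1]:H_I(p)\le\epsilon/4\}.$$

The *right gain* of $I$ is $\rho\,\underline p_I$, and the *left gain* is $-\rho\,\overline p_I$.

Suppose the right gain exceeds $-\rho$. Then $H_I(\underline p_I)=\epsilon/4$. A maximizing input satisfies $(p_0-\underline p_I)a_I>\epsilon/8$, and so $a_I>\epsilon/16$. This input crosses $I$ to the right, with

$$\dot z\ge\underline p_I\,\dot y+\epsilon/5.\tag{9}$$

The symmetric statement holds for leftward crossings.

A *right run* of a node is a block of consecutive intervals to its right, with no ladder between the node and the far end of the block. The run is *bad* if its right gains sum to less than $-4\eta$. A node is *right-good* if it has no bad right run. Define *left-good* symmetrically.

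**Lemma C.1.** *Every node is right-good or left-good.*

*Proof.* Suppose a node has a bad run on each side. The window between their far ends contains no ladder. On this window, let $\Phi$ be either of the continuous piecewise linear functions with slopes $\underline p_I$ or $\overline p_I$. Every trajectory in the layer over the window satisfies, almost everywhere,

$$\tfrac d{dt}\big(z-\Phi(y)\big)\le\epsilon/4+\epsilon/50<\epsilon/3.$$

Follow the trajectory of Lemma A.1 from height $\rho/2$ above the node until it reaches height $\rho$. Reset the height to $\rho/2$, keeping $y$, and repeat. Between any two times within one piece, the last display and (5) give

$$\Delta\Phi\ge\Delta z/2-\eta\ge-2\eta.$$

A complete piece raises $\Phi$ by at least $\rho/4-\eta>0$. Since $\Phi$ is bounded on the window, the concatenated path $y(t)$ reaches an end of the window. On the way, neither choice of $\Phi$ ever drops by more than $4\eta$.

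To reach that end, the path crosses one of the two bad runs. This lowers the corresponding $\Phi$ by more than $4\eta$, a contradiction. ∎

### The Strategy

Unless it meets a ladder, the controller proceeds as follows.

1. Walk right from node $0$. Stop at a node $j$ if the next interval would complete a bad right run of node $0$. In that case, node $0$ is left-good by Lemma C.1.
2. Walk left from $j$ toward $0$. If node $0$ is reached, continue left indefinitely. Stop earlier if the next interval would complete a bad left run of $j$. In that case, $j$ is right-good.
3. After such a stop, walk back to $j$ over intervals already crossed in step 1, and continue right indefinitely.

The route consists of at most four stretches. In each stretch, every sum of consecutive gains is at least $-4\eta$. In particular, every gain exceeds $-\rho$, so every required crossing is possible.

The probes cost at most $2\eta$ in height, including the effect of their displacement in $y$. Let $t$ be the time spent on crossings. By (9),

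$$z\ge\rho/8-18\eta+\epsilon t/5>0.$$

Every recovery is therefore safe and ends in finite time. ∎

## Appendix D. Proof of Theorem 3.4

**Upper bound.** For $k<10J_0$, use Section 5.1. Otherwise, apply Lemma B.1 with $N=1$ and $J=\lfloor k/10\rfloor$, which is possible for $\epsilon\le\epsilon_0(k)$. Give the controller the functions $h^*$ of all $10J$ systems, with repetitions to fill the list. Each is within $C\epsilon/k$ of $h$, and the list does not depend on the true system. On some member of the family, the controller is safe with probability at most $1/10$.

**Lower bound.** Let $\eta\le\epsilon/(100k)$, and let $h_1,\dots,h_k$ be the list. Choose $\rho>0$ so small that every function $\nabla h_i\cdot F\bar u$ varies by at most $\epsilon/16$ over distance $2\rho$ near $\mathcal C$, uniformly in $F\in\mathcal F$ and $u$.

Start a recovery at $h=\epsilon/8$ and end it at $h=\epsilon/6$. Divide it into steps of length $\rho/L$. Before each step, probe unless the state is within $\rho$ of an earlier probe.

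There are at most $C\rho^{-n}$ probes. For small $\Delta t$, each moves the state by less than $\rho$, and together they change each $h_i$ by at most $\epsilon/100$. With probability at least $1/2$, they provide estimates of all $\dot h_i$, for all inputs, that are accurate to $\epsilon/8$ throughout each step.

At each step, permanently discard every candidate whose estimated maximal derivative is below $\epsilon/2$. Then apply a maximizing input of the first remaining candidate. By (2), the function $h^*$ is never discarded. The active candidate grows at rate at least $\epsilon/4$, and at most $k$ candidates are ever active. After time $t$ spent on steps,

$$h(x)\ge\epsilon/8-2k\eta-\epsilon/100+\epsilon t/4>0.$$

Every recovery is therefore safe and ends in finite time. ∎
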